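# A Dichotomy for Factor Graph Grammars over Infinite Domains

Claude

*Autonomous unpublished manuscript*

## Abstract

The sum–product of a factor graph grammar (FGG) can be computed when its variables have finite domains, but not when they range over the natural numbers with successor and zero. We ask which infinite domains are safe. We answer this for all hard constraints that are closed under negation and have finite VC dimension, under arbitrary priors. Either the constraints can be discretized exactly, or the sum–product cannot be approximated, even for linearly recursive grammars whose sum–product is at most 1. In the second case, provided that single factor graphs can be evaluated, the possible sum–products are exactly the nonnegative left-computable numbers. For example, the constraints $=$ and $\neq$ on geometric variables suffice to obtain Chaitin's halting probability, although every generated graph has rational weight and it is decidable whether the sum–product is zero.

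## 1 Introduction

Factor graph grammars (Chiang and Riley, 2020) describe models whose graph structure is not fixed, and they serve as a compilation target for exact recursive probabilistic programming (Chiang et al., 2023). Exact inference over infinitely many graphs relies on finite variable domains. But many models need infinite domains, and often they use them in very weak ways. A language model may draw names from an unbounded vocabulary and only check whether two names are the same. A hierarchical model may draw real numbers and only use them as the biases of coins.

Some such models are known to be harmless. Wu et al. (2026) discretize recursive programs exactly when their continuous values are compared with finitely many constants.

Other models are known to be hopeless. Inference is undecidable for factor graphs over strings (Dreyer and Eisner, 2009). Chiang and Riley (2020, Theorem 18) show that the factors $y=x+1$ and $x=0$ make it undecidable whether a FGG has sum–product zero. In Turing-complete probabilistic languages, almost-sure termination is undecidable (Kaminski and Katoen, 2015), and every left-computable probability is a termination probability (Bizjak and Birkedal, 2015). In all of these results, the underlying data operations can already simulate a computer without any help from the weights.

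This leaves out constraints like equality, which cannot count, and whose solutions a finite domain can often represent. Here, we fix an inventory of factors and priors and ask whether inference is possible for the FGGs built from it. Our contributions are as follows:

- We give a dichotomy for inventories of constraints that are closed under negation and have finite VC dimension (§3). Such an inventory either reduces to finite domains (§5.1) or admits no approximate inference. Nothing is assumed about the priors.
- We show that a constraint of finite VC dimension is either a step function or defines an event whose probability has an infinite negative moment (§4).
- We show that any such event lets a FGG build an approximate copy of Lebesgue measure on a half-line, and use it to realize every left-computable weight exactly (§5.2).

We also show that the dichotomy fails without negation, and that it fails for finite-state sampling procedures (§5.3). Thus it depends on the ability of FGGs to define unnormalized models.

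## 2 Background

We review FGGs (§2.1), VC dimension (§2.2), and computable real numbers (§2.3). Our one extension to FGGs is that each variable has a prior, so that discrete and continuous domains can be treated together.

### 2.1 Factor graph grammars

Each node label $\ell$ has a domain $\Omega(\ell)$ with a probability measure $\mu_\ell$, its *prior*. We write $du$ for integration against the prior, or against the product of the priors if $u$ is a tuple. The *weight* of a factor graph $H$ is
$$Z_H=\int\prod_{e}F(e)(\xi(\mathit{att}(e)))\,d\xi ,$$
where $\xi$ ranges over assignments, $F(e)$ is the function on edge $e$, and $\mathit{att}(e)$ lists the endpoints of $e$. On countable domains, this is the usual sum–product with one extra unary factor per node.

**Definition 1.** A *FGG* $G$ has a start nonterminal with no endpoints and finitely many rules $X\to R$. Here $R$ is a factor graph that may also contain nonterminal edges, with one *external node* for each endpoint of $X$. The rule replaces an edge labeled $X$ by a copy of $R$, identifying endpoints with external nodes. External nodes are distinct, but the endpoints of an edge need not be. The *sum–product* $Z_G\in[0,\infty]$ is the sum, over all derivation trees $D$, of the weight $Z_D$ of the derived graph.

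We call $G$ *linear* if no derivation from a nonterminal $X$ has two disjoint proper subtrees that are also derivations from $X$.

Linear thus means nonrecursive or linearly recursive in the sense of Chiang and Riley (2020). We write $\psi_X(u)$ for the total weight of the derivations from $X$, with the external nodes fixed to $u$ and the other nodes integrated out. Throughout, $0\cdot\infty=0$.

### 2.2 VC dimension

A family of sets *shatters* a finite set $A$ if every subset of $A$ is the intersection of $A$ with a member of the family. Its *VC dimension* is the supremum of the sizes of shattered sets. We regard the rows of a 0–1 matrix as sets of columns, and vice versa.

**Theorem 2** (Vapnik and Chervonenkis, 1971; Assouad, 1983).

1. *For every $v$ there is a $k$ with the following property. Given a family of VC dimension at most $v$ on a finite probability space, there is a nonempty list of at most $k$ points such that, for each set in the family, the fraction of the list lying in the set is within $1/8$ of its probability.*
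2. *If the rows of a 0–1 matrix have VC dimension at most $v$, then its columns have VC dimension less than $2^{v+1}$.*

### 2.3 Computable real numbers

We use the standard notions of computable real numbers and computable, hence continuous, real functions (Weihrauch, 2000). A number $\alpha\in[0,\infty]$ is *left-computable* if the rationals below it can be enumerated. This includes all nonnegative computable reals, as well as some uncomputable ones, like Chaitin's halting probability.

Let $Q_e$ be the set of rationals enumerated by the $e$th program. Kleene's recursion theorem says that for every total computable $f$ there is an $e$ with $Q_e=Q_{f(e)}$ (Rogers, 1967).

## 3 Inventories

**Definition 3.** An *inventory* $\Gamma$ consists of finitely many node labels, with their domains and priors, and finitely many measurable functions with values in $[0,1]$. Since endpoints may repeat, we take these functions to be closed under identifying arguments with the same label. A graph or FGG is *over* $\Gamma$ if each of its factors is in $\Gamma$ or is a nonnegative rational constant.

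- $\Gamma$ is *computable* if $Z_H$ can be computed to any precision, given a factor graph $H$ over $\Gamma$.
- A *constraint* is a function $R$ with values in $\{0,1\}$, and its *negation* is $1-R$.
- A constraint has *finite VC dimension* if, for each argument $x$, the rows of the matrix $R(x,y)$ have finite VC dimension, where $y$ is the tuple of the other arguments.

**Definition 4.** A function is a *step function* if the domains of its arguments have finite measurable partitions such that it is almost everywhere constant on each product of blocks. An inventory is *essentially finite* if all its functions are step functions.

An inventory $\Gamma$ is *universal* if both of the following hold:

1. There is an algorithm that converts a Turing machine into a linear FGG $G$ over $\Gamma$ such that $2/3\le Z_G\le 1$ if the machine halts, and $Z_G\le 1/3$ otherwise.
2. If $\Gamma$ is computable, then the sum–products of linear FGGs over $\Gamma$ are exactly the left-computable numbers in $[0,\infty]$.

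The inventory is always fixed, and algorithms may depend on it.

**Theorem 5.** *Let $\Gamma$ be an inventory of constraints of finite VC dimension that is closed under negation.*

1. *If $\Gamma$ is essentially finite, then every FGG $G$ over $\Gamma$ can be converted to a FGG with finite domains and the same sum–product. If $\Gamma$ is also computable, then one can decide whether $Z_G$ is finite and compare it exactly with any rational.*
2. *Otherwise, $\Gamma$ is universal.*

*Proof.* The first part is Proposition 13. The second follows from Theorems 12 and 14. ∎

**Example 6.** Let the domain be $\{1,2,\ldots\}$, with constraints $x=y$ and $x\ne y$. This inventory is universal for every prior with infinite support.

Consider the geometric prior $\mu(n)=2^{-n}$. By inclusion–exclusion, each $Z_H$ is a rational polynomial in the numbers $\sum_n\mu(n)^j=1/(2^j-1)$, so it is a rational that we can compute exactly.

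We can also decide whether $Z_G=0$. If the right-hand sides of $G$ have at most $k+1$ nodes, then its graphs have treewidth at most $k$, and they still do after their equality edges are contracted. Graphs of treewidth at most $k$ are $(k+1)$-colorable. So a generated graph is satisfiable iff it is satisfiable using $k+1$ values, and the question reduces to a finite domain. Nevertheless, $Z_G$ can be Euler's constant or Chaitin's halting probability.

**Example 7.** Boolean combinations of polynomial inequalities over the reals have finite VC dimension (Goldberg and Jerrum, 1995). So Theorem 5 classifies all inventories of such constraints that are closed under negation, whether the priors are discrete, continuous, or singular.

## 4 Coins

To prove universality without knowing what the constraints mean, we use them only as a source of biased coins. In this section, we describe how a FGG can compute with coins, and then show that a useful coin always exists.

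**Definition 8.** Let $A$ be a measurable set of tuples of values. A function is *definable* on $A$ if it agrees on $A$ with $\psi_X$, for a nonterminal $X$ of some linear FGG over $\Gamma$. A *coin* on $A$ is a function $c:A\to[0,1]$ such that both $c$ and $1-c$ are definable on $A$. A *ratio* on $A$ is a quotient $c/d$ of coins with $d>0$ on $A$. If $A$ is not mentioned, it is the whole product of domains.

Using a fresh nonterminal, we can add or multiply definable functions, rearrange or identify their arguments, add unused arguments, and integrate an argument out. We can also define the least solution of a finite system
$$f_i(u)=g_i(u)+\sum_j\int h_{ij}(u,v)\,f_j(w_{ij})\,dv, \tag{1}$$
where $g_i$ and $h_{ij}$ are already definable and $w_{ij}$ lists variables from $u$ and $v$. Each term becomes a rule. Since each new rule contains at most one new nonterminal, the grammar remains linear. In particular, if $h$ is definable, so is $\sum_{n\ge0}h^n$.

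The next lemma collects familiar constructions from the study of Bernoulli factories and Buffon machines (von Neumann, 1951; Mossel and Peres, 2005; Flajolet et al., 2011).

**Lemma 9.**

1. *If $c$ and $d$ are coins on $A$, so are $cd$ and $(c+d)/2$. If $c+d>0$ on $A$, so is $c/(c+d)$.*
2. *If $c$ is a coin on $A\times U$, where $U$ is a product of domains, then $\int_U c(\cdot,u)\,du$ is a coin on $A$.*
3. *Ratios are definable. They are closed under sums, products, and division by positive ratios.*

*Proof.* We have $1-cd=(1-c)+c(1-d)$, and complementation commutes with averages and integrals. If $d$ is a positive coin, then $1/d=\sum_n(1-d)^n$, so ratios are definable. Both $c/(c+d)$ and its complement $d/(c+d)$ are ratios with denominator $(c+d)/2$. Finally, $c/d+c'/d'$ is the quotient of the coins $(cd'+c'd)/2$ and $dd'/2$, and products and quotients of ratios are immediate. ∎

**Definition 10.** A coin $c$ is *heavy* if $c$ and $1-c$ are definable without recursion and, for some integer $m\ge1$,
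$$\int_{c>0}c(u)^{-m}\,du=\infty .$$

**Example 11.** In Example 6, the coin $c(x)=\int[x=y]\,dy=\mu(x)$ is heavy, because $\int_{c>0}c(x)^{-1}dx$ is the size of the support. Heavy coins can also come from factors that are not constraints. If $x\in[0,1]$ has a Beta prior and the inventory contains the Bernoulli likelihoods $x$ and $1-x$, then $x$ is heavy.

**Theorem 12.** *Suppose that $\Gamma$ contains a constraint $R$ of finite VC dimension and its negation. If $R$ is not a step function, then $\Gamma$ has a heavy coin.*

The majority-vote step of the proof is the minimax argument of Moran and Yehudayoff (2016), which is closely related to the work of Chernikov and Simon (2015) on definability of types.

*Proof.* Suppose there is no heavy coin. A constraint with at most one argument is a step function, so assume $R$ has at least two. Single out an argument $x$, and regard $R(x,y)$ as a matrix whose rows have VC dimension $v$. Let $k$ be given by Theorem 2 for dimension $2^{v+1}$.

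A *cell* of $x_1,\ldots,x_j$ is a set
$$\{y: R(x_1,y)=b_1,\ \ldots,\ R(x_j,y)=b_j\},\qquad b_1,\ldots,b_j\in\{0,1\}.$$
For fixed bits, its measure $c(x_1,\ldots,x_j)$ is a coin, and Lemma 9 constructs it and its complement without recursion. So all its negative moments over $\{c>0\}$ are finite. Cells of $y_1,\ldots,y_j$ are defined symmetrically, and the same holds for them.

Draw $x_1,x_2,\ldots$ and $y_1,y_2,\ldots$ independently from the priors. The probability that a given cell of some of the $x_i$ has positive measure but contains none of $y_1,\ldots,y_N$ is
$$\mathbb E[(1-c)^N;\,c>0]\le m!\,N^{-m}\,\mathbb E[c^{-m};\,c>0].$$
There are $O(N^{k+1})$ cells of at most $k+1$ of the points $x_1,\ldots,x_{N+1}$. Take $m=k+3$. By the Borel–Cantelli lemma, almost surely there is an $N_0$ such that, for all $N\ge N_0$:

(∗) Every positive-measure cell of at most $k+1$ of $x_1,\ldots,x_{N+1}$ contains one of $y_1,\ldots,y_N$, and likewise with $x$ and $y$ exchanged.

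Almost surely, too, no $x_i$ lies in a null cell of finitely many $y_j$.

Fix $N\ge N_0$. For $i,j\le N$, let $\Delta_{ij}=1$ if $R(x_i,y_j)\ne R(x_{N+1},y_j)$, and let $\Delta_{ij}=0$ otherwise. Complementing some columns of a matrix does not change the VC dimension of its rows. So the rows and the columns of $\Delta$ both have VC dimension at most $2^{v+1}$.

For any set of at most $k$ columns of $\Delta$, the corresponding cell containing $x_{N+1}$ has positive measure. By (∗), some row of $\Delta$ is zero on these columns. By Theorem 2, therefore, for every distribution on the columns, some row has mean at most $1/8$. By the minimax theorem, there is a distribution on the rows under which every column has mean at most $1/8$. By Theorem 2 again, there is a list of at most $k$ rows on which every column has mean at most $1/4$.

So $R(x_{N+1},\cdot)$ agrees on $y_1,\ldots,y_N$ with the majority vote of at most $k$ functions $R(x_i,\cdot)$, where $i\le N$. The set of all $y$ where they disagree is a union of cells of at most $k+1$ of $x_1,\ldots,x_{N+1}$. These cells contain none of $y_1,\ldots,y_N$, so by (∗) they are null. By induction on $N$, every $R(x_i,\cdot)$ is almost everywhere equal to a Boolean combination of the first $N_0$ of these functions.

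Write $x\sim x'$ if $R(x,\cdot)=R(x',\cdot)$ almost everywhere. We have shown that the $x_i$ almost surely meet only finitely many classes. If the points whose class is null formed a set of positive measure, then infinitely many $x_i$ would lie in it, and they would almost surely be pairwise inequivalent. So almost every point lies in a class of positive measure. These classes are countable in number and are all met almost surely, so there are finitely many of them.

Repeating this for each argument gives a finite partition of its domain, up to a null set. Averaging $R$ over the blocks of any one argument changes it only on a null set. So does averaging over all the arguments in turn, and the result is a step function. ∎

## 5 Inference

We now treat essentially finite inventories (§5.1), inventories with a heavy coin (§5.2), and two weaker settings in which infinite domains do permit inference (§5.3).

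### 5.1 Essentially finite inventories

The conversion below replaces each value by its block, as Wu et al. (2026) do for intervals.

**Proposition 13.** *Part 1 of Theorem 5 holds for every essentially finite inventory of constraints.*

*Proof.* First, we remove repeated endpoints, since they could expose the values of a constraint on a null set. Make one copy of each nonterminal for each way of identifying its endpoints, and merge the external nodes of its rules accordingly. Then replace each edge having repeated endpoints by the appropriate copy or, for a terminal edge, by the constraint with those arguments identified. This preserves derivations and their weights.

Next, choose one finite partition of each domain that works for all the constraints, and discard its null blocks. Replace the domain by its set of blocks, with their masses as the prior. Every derived graph keeps its weight.

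For finite domains, $Z_G$ is a component of the least solution in $[0,\infty]$ of a monotone polynomial system that can be read off the grammar (Chiang and Riley, 2020, Theorem 15). Its coefficients are rational polynomials in the vector $\mathbf m$ of masses. By quantifier elimination (Tarski, 1951), whether $Z_G$ is finite, and how it compares with a given rational, reduce to the signs of rational polynomials at $\mathbf m$.

Now let $\Gamma$ be computable. Each $Z_H$ has the form $P_H(\mathbf m)$ for a rational polynomial $P_H$. By Hilbert's basis theorem, the equations $P_H(\mathbf m')=Z_H$ are equivalent to finitely many of them. Their coefficients are computable, and the computable reals form a real closed field (Rice, 1954), so they have a positive computable solution $\mathbf m'$. Replacing $\mathbf m$ by $\mathbf m'$ changes no sum–product.

The rational polynomials vanishing at $\mathbf m'$ form an ideal, and we build a finite basis of it into the algorithm. We can then test whether a polynomial vanishes at $\mathbf m'$ and, if it does not, find its sign numerically. ∎

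### 5.2 Inventories with a heavy coin

**Theorem 14.** *Every inventory with a heavy coin is universal. Moreover, it suffices to use grammars whose right-hand sides have a bounded number of nodes, where the bound depends only on the inventory.*

The factors here need not be constraints, so the theorem also covers the Beta–Bernoulli inventory of Example 11.

The difficulty is that we know almost nothing about the distribution of the coin's bias. It may have atoms, including one at zero, and it may skip arbitrarily many orders of magnitude. The first step is to remove this irregularity. We divide the distribution by a smoothed version of itself, and then use the resulting cumulative mass as a new coordinate. A FGG can perform both operations.

**Lemma 15.** *Suppose $\Gamma$ has a heavy coin with domain $U$. There are a measurable set $U_+\subseteq U$, a definable function $W$ vanishing outside $U_+$, a ratio $L\ge1$ on $U_+$, and an integer $B\ge1$ such that the measure $\rho$ given by*
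$$\int g\,d\rho=\int_{U_+}g(L(u))\,W(u)\,du$$
*satisfies*
$$|\rho(I)-\operatorname{length}(I)|\le B\quad\text{for every bounded interval } I\subseteq[0,\infty). \tag{2}$$
*If $\Gamma$ is computable, then $\int g\,d\rho$ can be computed from a computable function $g$ and a bound on its support.*

*Proof.* See Appendix A. ∎

So we can write grammars as if we had real variables $x\ge1$ with measure $\rho$. Each stands for a tuple $u$, with $x=L(u)$, and receives the factor $W(u)$ when it is created. By Lemma 9, any expression built from these variables and positive rationals by addition, multiplication, and division is definable.

The second step is to simulate a counter machine using such variables. Simulating counters by unreliable tests goes back to Freivalds (1981) and Condon and Lipton (1989). We need more than a small error, however. We need the error to be computable, even when the quantity being simulated is not.

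**Definition 16.** A *machine* has finitely many states, some of them *marked*, a start state $s_0$, and counters $n_1,\ldots,n_r$ that start at zero. Each state has one instruction, of one of these forms:

- increment $n_i$ and go to $s'$;
- if $n_i>n_j$, go to $s'$, and otherwise go to $s''$;
- *halve* and go to $s'$.

The machine runs forever. If its state after $t$ steps is marked, let $\theta_t=2^{-h}$, where $h$ is the number of halvings so far. Otherwise, let $\theta_t=0$. The *value* of the machine is $\sum_{t\ge0}\theta_t$. The machine is *sparse* if its $i$th visit to a marked state comes after at least $i^2$ steps, for every $i$.

The difference of two counters can be incremented, decremented, and tested for zero. So machines with a fixed number $r$ of counters can carry out arbitrary computations (Minsky, 1967). We fix such an $r$.

**Lemma 17.** *Suppose $\Gamma$ has a heavy coin. There are an integer $C_0\ge1$ and an algorithm that converts any sparse machine, with value $\beta\in[0,\infty]$, into a linear FGG $G$ over $\Gamma$ such that*
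$$Z_G=\beta+E,\qquad |E|\le C_0 .$$
*If $\Gamma$ is computable, then $E$ can be computed to any precision from the machine. The number of nodes in each right-hand side is bounded independently of the machine.*

*Proof.* See Appendix B. ∎

The last step is to let the machine compensate for its own error.

*Proof of Theorem 14.* Let $\beta_e=\sup(Q_e\cup\{0\})$. From $e$, we construct a sparse machine with value $\beta_e$. It works in phases $j=0,1,\ldots$. In phase $j$, it takes the maximum of $0$ and the rationals enumerated into $Q_e$ within $j$ steps, and rounds this down to a multiple $b_j$ of $2^{-j}$. It visits a marked state $2^j(b_j-b_{j-1})$ times, where $b_{-1}=0$, and then halves. Before its $i$th visit overall, it idles for at least $i^2$ steps. Its value is $\sum_j(b_j-b_{j-1})=\beta_e$.

Lemma 17 gives a grammar $G_e$ with $Z_{G_e}=\beta_e+E_e$.

Given a Turing machine, construct $e$ so that $\beta_e=5C_0$ if it halts and $\beta_e=0$ otherwise. Multiplying $G_e$ by the constant $1/(6C_0)$ gives the first condition of Definition 4.

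For the second condition, let $\Gamma$ be computable. Every $Z_G$ is a sum of uniformly computable nonnegative terms, so it is left-computable. Conversely, let $\alpha$ be left-computable. The case $\alpha=0$ is trivial, so choose an integer $n\ge 1$ with $n\alpha>C_0$. Since $E_e$ is computable from $e$, there is a total computable $f$ such that
$$Q_{f(e)}=\{q\in\mathbb Q: q<n\alpha-E_e\}.$$
By the recursion theorem, $Q_e=Q_{f(e)}$ for some $e$. As $n\alpha-E_e>0$, we have $\beta_e=n\alpha-E_e$, and hence $Z_{G_e}=n\alpha$. Multiplying by $1/n$ gives sum–product $\alpha$. ∎

### 5.3 Weaker models

Equality has VC dimension 1, and it is not a step function if the prior on $\mathbb N$ has infinite support. So the following result shows that Theorem 5 needs closure under negation.

**Proposition 18.** *Let $\Gamma$ consist of equality on $\mathbb N$, with a prior whose masses form a computable sequence of rationals. Given a linear FGG $G$ over $\Gamma$ with $Z_G<\infty$, one can compute $Z_G$ to any precision.*

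*Proof.* See Appendix C.1. ∎

Our construction also uses the unbounded weight $W$ to amplify rare values. To see that weights matter, define a *sampler* to be a finite-state procedure with finitely many registers, initially drawn independently from the prior. It can redraw a register, branch on whether two registers are equal, flip a fair coin, or accept. Its acceptance probability solves a system of the form (1), so it is the sum–product of a linear FGG over $\{=,\ne\}$.

**Proposition 19.** *For the prior $\mu(n)\propto2^{-n!}$ on $\{1,2,\ldots\}$, the acceptance probability of a given sampler can be computed to any precision.*

*Proof.* See Appendix C.2. ∎

By Example 6, linear FGGs over the same constraints and the same prior are universal.

## 6 Conclusion

For constraints of finite VC dimension that are closed under negation, a general inference algorithm for FGGs can exist only if the domains can be discretized exactly. This holds even when satisfiability is decidable and every individual graph can be evaluated exactly. Algorithms for other inventories in this class will have to restrict the grammars in some way beyond linearity.

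Two cases remain open. We used finite VC dimension only to find a heavy coin, and we do not know whether Theorem 5 holds without it. We also have no classification of soft factors when there is no heavy coin.

## Broader Impact

These results concern the limits of inference algorithms. They may help designers of probabilistic languages decide which primitives can be supported with guarantees. We foresee no direct harmful use.

## A Proof of Lemma 15

Let $c$ be a heavy coin, with exponent $m$ as in Definition 10. Put $p=c^m/2$ and $U_+=\{p>0\}$. The distribution $\nu$ of $p$ lives on $[0,\frac12]$ and satisfies $\int_{a>0}a^{-1}\,d\nu(a)=\infty$. For $0<s\le1$ and $0<q\le\frac12$, define
$$\sigma(s)=s^2+\int\frac{a^2s^2}{(a+s)^4}\,d\nu(a),\qquad 
\Phi(q)=\int\Bigl(\frac a{a+q}\Bigr)^2\frac{d\nu(a)}{\sigma(a+q)} .$$
On $U_+$, set $W=1/\sigma(p)$ and $L=1+\Phi(p)$. Elsewhere, set $W=0$. If $\eta$ is the measure $d\nu(a)/\sigma(a)$ on $(0,\frac12]$, then $\rho$ is the image of $\eta$ under $1+\Phi$.

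Constants in this appendix may depend on $\nu$.

### A.1 Definability

Let $s$ be a positive coin on some set. By Lemma 9,
$$\int_U\Bigl(\frac{p(u')}{p(u')+s}\Bigr)^2\Bigl(\frac{s}{p(u')+s}\Bigr)^2du'$$
is a coin on that set. The denominators are positive even when $p(u')=0$. It follows that $\sigma(s)$ is a positive ratio and that $s^2/\sigma(s)$ is a coin.

Taking $s=p$ shows that $1/\sigma(p)$ is definable on $U_+$. The indicator of $U_+$ is $p\sum_n(1-p)^n$, which is definable everywhere. Their product is $W$.

Next, on $U_+\times U$, put $q=p(u)$, $a=p(u')$, and $s=q+a$. Then $s$ is a positive coin, being the average of $c(u)^m$ and $c(u')^m$. So
$$q^2\,\Phi(q)=\int_U\Bigl(\frac as\Bigr)^2\Bigl(\frac qs\Bigr)^2\frac{s^2}{\sigma(s)}\,du'$$
is a coin on $U_+$, and $L$ is a ratio on $U_+$.

### A.2 The mass at each scale

For $j\ge1$, let $I_j=(2^{-j-1},2^{-j}]$ and $\nu_j=\nu(I_j)$. Then $\sum_j2^j\nu_j=\infty$. We claim that
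$$\eta(I_j)=O(1)\qquad\text{and}\qquad\sum_j\eta(I_j)=\infty . \tag{3}$$

For $a\in I_i$ and $s\in I_j$, we have $a^2s^2/(a+s)^4=\Theta(4^{-|i-j|})$. Also, $s^2=O(\nu_i4^{-|i-j|})$ for any one fixed $i$ with $\nu_i>0$. Therefore, on $I_j$,
$$\sigma=\Theta(\bar\nu_j),\qquad\text{where }\ \bar\nu_j=\sum_i\nu_i4^{-|i-j|}.$$
So $\eta(I_j)=\Theta(\nu_j/\bar\nu_j)$, and the first claim follows from $\nu_j\le\bar\nu_j$.

Call $j$ a *peak* if $\nu_i\le3^{|i-j|}\nu_j$ for all $i$. At a peak, $0<\bar\nu_j\le7\nu_j$. So it suffices to show that there are infinitely many peaks.

Given $n$, choose $j$ to maximize $\nu_j3^{-|j-n|}$. For every $i$,
$$\nu_i\le3^{|i-n|-|j-n|}\nu_j\le3^{|i-j|}\nu_j,$$
so $j$ is a peak. Taking $i=n$ gives $\nu_n\le3^{-|j-n|}$. If there were finitely many peaks, we would have $\nu_n=O(3^{-n})$, which contradicts $\sum_n2^n\nu_n=\infty$. This proves (3).

### A.3 The new coordinate

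Let $\Lambda(q)=\eta((q,\frac12])$. We show that, for some integer $C$,
$$|\Phi(q)-\Lambda(q)|\le C\qquad\text{for all }q. \tag{4}$$

The derivative of $\log\bigl(s^2/(a+s)^4\bigr)$ with respect to $\log s$ lies in $[-2,2]$. Hence, for $s\le s'$,
$$(s/s')^2\le\sigma(s')/\sigma(s)\le(s'/s)^2 . \tag{5}$$

Split the integral defining $\Phi(q)$ at $a=q$. For $a\le q$, (5) gives $\sigma(a+q)\ge\sigma(q)/4$, and we also have $a^2/(a+q)^2\le4a^2q^2/(a+q)^4$. So this part of the integral is at most 16.

For $a>q$, the integrand with respect to $\eta$ is
$$\Bigl(\frac a{a+q}\Bigr)^2\frac{\sigma(a)}{\sigma(a+q)} .$$
By (5), it is at most 1 and at least $(1+q/a)^{-4}\ge1-4q/a$. So this part differs from $\Lambda(q)$ by at most $4\int_{a>q}(q/a)\,d\eta(a)$. By (3), that integral is bounded by a geometric series, independently of $q$. This proves (4).

The function $\Lambda$ is nonincreasing and right-continuous, with $\Lambda(\frac12)=0$. By (3), it tends to infinity as $q\to0$, and its jumps are bounded. For $t\ge0$, the set $\{\Lambda\le t\}$ is thus an interval $[q_t,\frac12]$, whose $\eta$-measure lies between $t$ and $t+\eta(\{q_t\})$. With (4), this gives $\rho([0,t])=t+O(1)$, and (2) follows.

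### A.4 Computability

Let $\Gamma$ be computable. Since $c$ is definable without recursion, each moment of $\nu$ is a finite sum of weights of factor graphs, and can be computed. By effective polynomial approximation, we can integrate computable functions on $[0,\frac12]$ against $\nu$, uniformly in any parameters. In particular, $\sigma$ and $\Phi$ are computable.

Let $g$ be computable and vanish beyond $\tau$. Search for a rational $q_0$ with $\Phi(q_0)>\tau+2C$. By (4) and the monotonicity of $\Lambda$, we have $\Phi>\tau$ on $(0,q_0]$. So $g(1+\Phi(q))/\sigma(q)$, extended by zero at $q=0$, is a computable function on $[0,\frac12]$. Its integral against $\nu$ is $\int g\,d\rho$. ∎

## B Proof of Lemma 17

Take $\rho$ and $B$ from Lemma 15, and recall that $\rho$ lives on $[1,\infty)$. Suppose that $g\ge0$ is bounded and that $\{g>\varepsilon\}$ is a bounded interval for every $\varepsilon>0$. Applying (2) to these intervals and integrating over $\varepsilon$ gives
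$$\Bigl|\int g\,d\rho-\int_0^\infty g(x)\,dx\Bigr|\le B\sup g . \tag{6}$$
Constants in this appendix depend only on $B$.

### B.1 The grammar

We increment a counter by approximately squaring a real variable. For $a\ge1$, let
$$K(a,y)=\frac a{(a+B+y)^2}.$$
With $\delta=B/(a+B)$, inequality (6) gives
$$\int K(a,y)\,d\rho(y)\le(1-\delta)+\delta(1-\delta)\le1 .$$
For $1\le\lambda\le a$, it also gives
$$\int_{[a/\lambda,\,\lambda a]}K(a,y)\,d\rho(y)\ \ge\ \frac a{a+B+a/\lambda}-\frac a{a+B+\lambda a}-\frac Ba\ \ge\ 1-\frac{2B+2}\lambda . \tag{7}$$

Define an operator $P$ on functions of a state $s$ and registers $\mathbf y=(y_1,\ldots,y_r)$, according to the instruction at $s$:
$$(Ph)(s,\mathbf y)=\begin{cases}
\displaystyle\int K(y_i^2,y')\,h(s',\mathbf y[y_i:=y'])\,d\rho(y')&\text{increment } n_i\\[2ex]
\dfrac{y_i^2\,h(s',\mathbf y)+y_j^3\,h(s'',\mathbf y)}{y_i^2+y_j^3}&\text{test } n_i>n_j\\[2ex]
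h(s',\mathbf y)/2&\text{halve.}
\end{cases}$$
Let $\chi$ be the indicator of the marked states. Introduce one more variable $x$, which $P$ leaves unchanged, and let $f$ and $g$ be the least solutions of
$$f=\chi+\frac x{1+x}Pf,\qquad g=f+\frac x{1+x}Pg .$$
These are two successive systems of the form (1), each with one nonterminal per state. Their solution is $g=\sum_t(t+1)\bigl(\frac x{1+x}\bigr)^tP^t\chi$. The start rule defines
$$Z_G=\iint\frac{K(x^{32},y_0)}{(1+x)^2}\;g(x;s_0,y_0,\ldots,y_0)\,d\rho(y_0)\,d\rho(x).$$

All the coefficients are definable, by Lemmas 9 and 15, and only finitely many different coefficients occur across all machines. So $G$ is linear, and its right-hand sides have a bounded number of nodes.

Expanding $g$, we get $Z_G=\sum_tz_t$, where
$$z_t=\int w_t\,A_t\,d\rho,\qquad w_t(x)=\frac{(t+1)x^t}{(1+x)^{t+2}},$$
$$A_t(x)=\int K(x^{32},y_0)\,(P^t\chi)(s_0,y_0,\ldots,y_0)\,d\rho(y_0).$$
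The variable $x$ controls the accuracy of the simulation. The weight $w_t$ ensures that longer runs use larger values of $x$.

### B.2 Error of a single run

We claim that
$$|A_t(x)-\theta_t|\le(2B+2)(t+1)\,x^{-3}. \tag{8}$$

View $K$ as a probability kernel, whose missing mass aborts the run, and view each test as a random branch. Give a random run of $t$ steps the payoff $2^{-h}$ if it ends in a marked state after $h$ halvings, and payoff 0 otherwise. Then $A_t(x)$ is the expected payoff.

By (7), the first draw satisfies $y_0\ge x^{24}$, except with probability at most $(2B+2)x^{-8}$. In that case, put $\lambda=y_0^{1/8}\ge x^3$. Call an increment *correct* if it draws $y'\in[y_i^2/\lambda,\ \lambda y_i^2]$. Call a test correct if it takes the same branch as the machine. As long as all steps are correct, induction gives
$$\lambda^{7\cdot2^{n_i}+1}\le y_i\le\lambda^{9\cdot2^{n_i}-1}\qquad\text{for every }i.$$
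Under this invariant:

- An increment is correct with probability at least $1-(2B+2)/\lambda$, by (7).
- If $n_i>n_j$, then $y_i^2/y_j^3\ge\lambda^{(28-27)2^{n_j}}\ge\lambda$, so the test is correct with probability at least $1-1/\lambda$.
- If $n_i\le n_j$, then $y_j^3/y_i^2\ge\lambda^{(21-18)2^{n_j}}\ge\lambda$, and the same bound holds.

If the first draw succeeds and all steps are correct, the payoff is $\theta_t$. Since payoffs lie in $[0,1]$, a union bound gives (8).

### B.3 Total error

For an integer $d\ge2$, the function $x^t/(1+x)^{t+d}$ increases up to $x=t/d$ and then decreases. Its maximum is at most $(1+t/d)^{-d}$, and its Lebesgue integral is $t!\,(d-2)!/(t+d-1)!$. Apply (6) with $d=2$ and with $d=5$, using $x^{-3}\le8(1+x)^{-3}$ for $x\ge1$. This gives
$$\int w_t\,d\rho=1+O\bigl((t+1)^{-1}\bigr),\qquad\int w_t(x)\,x^{-3}\,d\rho(x)=O\bigl((t+1)^{-3}\bigr).$$
Combining these with (8),
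$$|z_t-\theta_t|=O\Bigl(\frac{\theta_t}{t+1}+\frac1{(t+1)^2}\Bigr).$$
Since the machine is sparse,
$$\sum_{t\ge T}\frac{\theta_t}{t+1}\le\sum_{i\ge1}\min\Bigl(\frac1{T+1},\frac1{i^2}\Bigr)=O\bigl((T+1)^{-1/2}\bigr).$$
So there is an integer $C_0$, independent of the machine, such that
$$\sum_{t\ge T}|z_t-\theta_t|\le C_0\,(T+1)^{-1/2}\qquad\text{for all }T\ge0. \tag{9}$$
Set $E=\sum_t(z_t-\theta_t)$. Then $|E|\le C_0$ and $Z_G=\beta+E$, including when $\beta=\infty$.

Finally, let $\Gamma$ be computable. By (6), $\int_{y>\tau}y^{-2}\,d\rho(y)\le1/\tau+B/\tau^2$. Since $K(a,y)\le a/y^2$ and $w_t(x)\le(t+1)/x^2$, every integral above can be cut off continuously with a known error, and then computed by Lemma 15. By induction on $t$, the $[0,1]$-valued functions $P^t\chi$ are computable, uniformly in $t$ and the machine. Hence so are $A_t$ and $z_t$. We obtain $\theta_t$ by running the machine, so (9) lets us compute $E$ to any precision. ∎

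## C Proofs for Section 5.3

### C.1 Proof of Proposition 18

Let $\mu_*$ be the largest mass, and let $p_j=\sum_n\mu(n)^j$, so that $\mu_*^j\le p_j\le\mu_*^{j-1}$. Apart from its constant factors, the weight of a graph is the product of $p_j$ over its connected components, where $j$ is the number of nodes in the component.

Let $Z(z)=\sum_Dz^{|D|}Z_D$, where $|D|$ is the number of nodes in the derived graph. Define $Z_N(z)$ in the same way, but restrict all variables to the first $N$ values, without renormalizing. Take $N$ large enough to include a value of mass $\mu_*$, and let $\delta_N$ be the omitted mass divided by $\mu_*$. Each $p_j$ is at most $1+\delta_N$ times its restricted version, so
$$Z_N(1)\le Z_G\le Z_N(1+\delta_N)\le Z(1+\delta_N).$$
The two bounds involving $Z_N$ are sum–products with finite domains and rational factors, so they can be computed exactly. The lower bound converges to $Z_G$. The upper bound does too, provided that $Z(z)<\infty$ for some $z>1$. It remains to prove this.

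Delete all rules with a zero constant factor, and then all rules and nonterminals that occur in no complete derivation. Give a graph $H$ the weight $z^{|H|}Z_H$, for $1\le z\le2$, ignoring any nonterminal edges. By the bounds on $p_j$, identifying two nodes changes this weight by a factor bounded above and away from zero. So weights are multiplicative, up to constant factors, under replacement of an edge. In particular, since $Z_G<\infty$, the derivations from each nonterminal have finite total weight at $z=1$.

We show that each such total is also finite at some $z>1$. Proceed bottom-up through the strongly connected components $\mathcal C$ of the graph that links each nonterminal to those in its right-hand sides. By linearity, each rule for a nonterminal in $\mathcal C$ has at most one edge labeled in $\mathcal C$.

Let $a_n(z)$ be the total weight of the partial derivations that start in $\mathcal C$, apply $n$ rules for nonterminals in $\mathcal C$, and leave exactly one nonterminal edge, whose label is in $\mathcal C$. By the induction hypothesis, all the $a_n$ are finite and continuous on some interval $[1,z_0]$ with $z_0>1$. Cutting a partial derivation in two gives
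$$a_{n+n'}(z)\le C\,a_n(z)\,a_{n'}(z)$$
for a constant $C$. Completing the remaining edge with a fixed derivation for its label shows that $\sum_na_n(1)<\infty$.

So $Ca_n(1)<1$ for some $n\ge1$, and hence $Ca_n(z)<1$ for some $z>1$. At this $z$, the sequence $a_0(z),a_1(z),\ldots$ decays exponentially. Every complete derivation from $\mathcal C$ consists of one of these partial derivations, followed by one rule and derivations from lower components. Their total weight at $z$ is therefore finite. ∎

### C.2 Proof of Proposition 19

Let the sampler have $r$ registers. The *pattern* of a configuration consists of its control state and the equalities among its registers. Let $N$ be the number of patterns. Because the support is infinite, the patterns that can follow a configuration depend only on its pattern. So we can compute which patterns are *live*, meaning that they have not accepted but can reach acceptance.

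Let $n>r+1$, and consider a live configuration whose registers are all at most $n$. It has an accepting continuation of at most $N$ steps that uses only values at most $n$. This continuation has probability at least $\mu(n)^N$.

Run the sampler for $T=nN\lceil\mu(n)^{-N}\rceil$ steps, divided into blocks of length $N$. The probability that it is still live is at most
$$e^{-n}+(T+r)\sum_{i>n}\mu(i),$$
where the second term bounds the probability of ever drawing a value above $n$. For a fixed sampler, $T=O(n2^{N\cdot n!})$, while the sum is $O(2^{-(n+1)!})$. So this bound tends to zero.

For each $T$, we can compute the probability of accepting within $T$ steps and the probability of being live after $T$ steps. The acceptance probability lies between the first of these and their sum. It therefore suffices to increase $T$ until the second is small enough. ∎
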